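# The Euler Characteristic and the Limits of Learning in Local Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents know only their neighbors and the links among them, and they communicate only their beliefs. We ask when some learning rule leads them to the Bayesian posterior. We study all rules that are linear in log odds, stationary, anonymous and *locally correct*, meaning that an agent who sees the entire network eventually holds the right belief. Some such rule succeeds in a given network if and only if the Euler characteristic $\chi$ of the network's cliques equals one. Under a regularity condition, any consensus counts every signal exactly $1/\chi$ times. One explicit rule succeeds in every network without holes, a class much larger than the social quilts of Li and Tan. Among regular rules, this requires a long memory: the weights on the past can have a finite moment of any given order below two, but not of order two. For monotone rules and bounded degrees, we also characterize the families of networks in which a single rule can succeed.

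**JEL:** D83, D85

**Keywords:** Bayesian learning, local networks, echo chambers, Euler characteristic.

## 1 Introduction

A person who hears the same opinion from two friends must decide whether she has two pieces of evidence or one. If she knew the whole social network, she could trace the opinion to its sources. Usually she knows only her *local network*, which consists of her neighbors and the links among them. Is the resulting double counting the fault of her reasoning, or of the network? In the first case, better habits of inference would cure an echo chamber. In the second, the links or the means of communication have to change.

Li and Tan (2016, 2020) ask whether and when agents with this limited knowledge can reach the Bayesian posterior. They propose a procedure in which each agent removes the repetitions she can detect. It succeeds in social quilts, which are cliques joined in the pattern of a tree. It can fail in a network as small as a four-agent circle, or the same circle with one diagonal. Since these results concern one procedure, they do not tell us which failures could have been avoided.

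This paper answers that question for a large class of rules. We keep four features of Li and Tan's procedure. A rule is linear in log odds, it does not depend on calendar time, and it does not depend on agents' names. It is also *locally correct*: an agent whose local network happens to be the entire network eventually reaches the Bayesian posterior. Otherwise the rule is unrestricted. It may use unbounded memory, negative weights and every detail of the local network.

Our first result is that one integer decides the matter. Let $\chi$ be the number of agents, minus the number of links, plus the number of triangles, minus the number of four-agent cliques, and so on. Some rule in our class produces the Bayesian posterior if and only if $\chi=1$. The size of the error is also determined. Under a regularity condition, whenever the agents come to agree, their log odds are the Bayesian log odds divided by $\chi$. Thus the failure in the four-agent circle is unavoidable, while the failure in the circle with a diagonal is not.

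Our second result is constructive. A single rule, which adds momentum to ordinary averaging, converges to the Bayesian posterior in every network whose cliques leave no holes. Agents need no bound on the size or the degrees of the network. The class includes all networks without simple circles, and many networks that have them.

Third, we identify echo chambers from the network alone. They are nearly closed groups whose contribution to $\chi$ per member is negative and bounded away from zero. Restrict attention to monotone rules, which are regular and put positive total weight on each neighbor. A single such rule can succeed throughout a family of networks with bounded degrees if and only if every member has $\chi=1$ and the family has no echo chambers. Moreover, in every network with $\chi<0$, every monotone, locally correct rule fails with positive probability to learn the truth from an infinite stream of signals.

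Fourth, we find how much agents must remember. For each $p<2$, some regular rule succeeds in all networks without holes while putting weights with a finite $p$-th moment on the past. No regular rule whose weights have a finite second moment does so. In particular, bounded or exponentially fading recall is not enough for a regular rule.

One strand of the literature studies agents who average their neighbors' opinions (DeGroot 1974; DeMarzo, Vayanos and Zwiebel 2003; Golub and Jackson 2010). Molavi, Tahbaz-Salehi and Jadbabaie (2018) give foundations for log-linear rules under imperfect recall. Averaging yields a weighted mean of the evidence, whereas the Bayesian posterior requires its sum. Another strand removes repetition by letting agents tag their information (Acemoglu, Bimpikis and Ozdaglar 2014) or use knowledge of a directed observation structure (Hamdi and Krishnamurthy 2013; Eyster and Rabin 2014). Closest to us, Li and Tan (2021) show that agents with a limited depth of reasoning can still learn in social quilts.

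Our paper is also related to computation in anonymous networks. Sums cannot be computed over all such networks (Hendrickx, Olshevsky and Tsitsiklis 2011). Chalopin, Godard and Naudin (2015) show that a mobile agent who sees local networks can explore a graph and halt exactly when its clique complex has a finite universal cover. Their agent runs an arbitrary program, and their criterion differs from ours. Tegling, Bamieh and Sandberg (2023) show that certain consensus protocols lose stability as networks grow. Cao et al. (2010) study consensus with power-law memory.

Several of our tools are borrowed. The curvature in Section 2 and its relation to $\chi$ appear in Levitt (1992) and Knill (2011). Lemma 1 is in the spirit of Levitt's uniqueness theorem and of the counting numbers in Yedidia, Freeman and Weiss (2005). The pairing of cliques behind Theorem 2 is a weak form of a theorem of Stanley (1993). The boundary condition in Theorem 3 is modeled on Block and Weinberger (1992), and its necessity uses the test ratio of Donsker and Varadhan (1975). The instability behind Theorem 4 resembles that of waves with damping of both signs (Freitas and Zuazua 1996).

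Section 2 sets up the model, and Section 3 derives the restrictions imposed by local correctness. Section 4 contains the main results. Section 5 considers nonlinear rules, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

A network $(g,G)$ is a finite, connected, undirected graph with $n$ agents. Agent $i$ has neighbors $N_i$. Her local network is the subnetwork induced on $g_i=N_i\cup\{i\}$. She is a *hub* if $g_i=g$. A *clique* is a nonempty set of pairwise linked agents, possibly a single agent. The *shared local network* of a clique $S$ is induced on $g_S=\bigcap_{i\in S}g_i$. Every member of $S$ is a hub of $g_S$.

There are two equally likely states. (With more states, apply everything to the log odds of each state against a reference state.) In period $t=0,1,\dots$, agent $i$ observes a signal with log-likelihood ratio $x^i_t\in\mathbb R$. Signals are independent conditional on the state, so the Bayesian log odds are the sum of all the $x^i_t$ received so far. Agent $i$ then reports an estimate $\theta^i_t$, also in log odds, to her neighbors.

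### 2.1 Learning rules

A *rule* prescribes
$$
\theta^i_t=\sum_{\tau=0}^{t}a^i_\tau\,x^i_{t-\tau}+\sum_{j\in g_i}\sum_{\tau=1}^{t}w^{ij}_\tau\,\theta^j_{t-\tau}. \tag{1}
$$
The weights are real numbers. They depend only on the lag, on $i$'s local network, and on the positions of $i$ and $j$ in it. In particular, they are invariant under relabeling of the agents. A rule specifies weights for every possible local network.

Solving (1) gives $\theta^i_t=\sum_j\sum_{\tau\le t}R_\tau(i,j)\,x^j_{t-\tau}$. Here $R_\tau(i,j)$ is the number of times $i$ counts a signal that $j$ received $\tau$ periods earlier. Agent $i$'s estimates *converge* if $m_{ij}=\lim_\tau R_\tau(i,j)$ exists for every $j$. The agents reach *consensus* if all their estimates converge and $m_{ij}$ does not depend on $i$.

Agent $i$'s learning outcomes are *Bayesian* if $m_{ij}=1$ for every $j$. Equivalently, her estimates tend to the Bayesian posterior whenever only finitely many signals are informative.

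**Definition 1.** A rule is *locally correct* if, in every network, the learning outcomes of every hub are Bayesian.

Some of our results need more structure.

**Definition 2.** A rule has *recall of order* $p\ge1$ if, for every local network,
$$
\sum_\tau a^i_\tau\neq0\qquad\text{and}\qquad\sum_\tau \tau^p\Big(|a^i_\tau|+\sum_{j\in g_i}|w^{ij}_\tau|\Big)<\infty .
$$
It is *regular* if it has recall of order one. It is *monotone* if it is regular and $\sum_\tau w^{ij}_\tau\big/\sum_\tau a^i_\tau>0$ for every neighbor $j$.

The *Euler characteristic* of the network and the *curvature* of agent $i$ are
$$
\chi=\sum_S(-1)^{|S|-1},\qquad \kappa_i=\sum_{S\ni i}\frac{(-1)^{|S|-1}}{|S|},
$$
where $S$ ranges over cliques. Each agent can compute her own curvature, and $\sum_i\kappa_i=\chi$.

Fill in every clique with a simplex. The network is *hole-free* if the resulting complex has trivial reduced homology over $\mathbb R$. This holds whenever the complex can be contracted to a point. Hole-free networks have $\chi=1$.

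**Example 1.** A *simple circle* is a cycle of at least four agents with no chord. Networks without simple circles are hole-free, and they include social quilts. So are networks with a hub, and triangulated discs in which every triangle is a face. A network that is itself a simple circle has $\kappa_i=0$ and $\chi=0$. The cube has $\kappa_i=-1/2$ and $\chi=-4$. The octahedron has $\kappa_i=1/3$ and $\chi=2$. ◇

### 2.2 Remarks on the model

**Li and Tan's procedure.** In log odds, their updating formulas are linear, with coefficients determined by the local network. Eliminating the higher-order estimates puts the procedure in the form (1). It is locally correct, because a hub always holds the Bayesian posterior given the signals that have reached her (Li and Tan 2016, Section 4.4).

**Local correctness.** Some requirement of this kind is needed. Otherwise a rule could be tuned to the size of one particular network, which agents are not supposed to know. Definition 1 asks for accuracy only from an agent who sees everything, and only in the long run.

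**Bayesian outcomes.** Li and Tan require exact agreement with the posterior after finitely many periods, while we require convergence. This makes our negative results stronger. Our positive results are asymptotic.

**Regularity.** Taking first differences of (1) can thin the tails of the weights without changing behavior. The condition $\sum_\tau a^i_\tau\neq0$ prevents this, so that the order of recall is meaningful.

## 3 Main properties

We first show that any sum of locally determined quantities can be computed from networks that have a hub.

**Lemma 1.** *Let $\varphi_i$ be a number or vector determined by agent $i$ and her local network. For $B\subseteq g$, let $\Phi(B)=\sum_{i\in B}\varphi_i$, with each term evaluated in the subnetwork induced on $B$. Then*
$$
\Phi(g)=\sum_S(-1)^{|S|-1}\Phi(g_S).
$$

Next, introduce the formal series $a^i(z)=\sum_\tau a^i_\tau z^\tau$, $W_{ij}(z)=\sum_{\tau\ge1}w^{ij}_\tau z^\tau$ and $R(z)=\sum_\tau R_\tau z^\tau$. Equation (1) gives $R=(I-W)^{-1}\operatorname{diag}(a)$. Under a locally correct rule, no $a^i$ is identically zero, since a hub must count her own signal. We can therefore define the matrix of formal Laurent series
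$$
H(z)=\operatorname{diag}(a(z))^{-1}\,(I-W(z)),\qquad RH=HR=I. \tag{2}
$$
Row $i$ of $H$ depends only on $i$'s local network. Let $h_i=\sum_jH_{ij}$ be its sum.

**Lemma 2.** *Under any locally correct rule, $h_i$ defines a meromorphic function on the open unit disc, and $h_i(z)/(1-z)\to\kappa_i$ as $z\uparrow1$.*

To interpret this, suppose that everyone in $i$'s local network raises his or her estimate by one unit per period. In a discounted average sense, the flow of private evidence that keeps $i$ in step with them is $\kappa_i$. The designer of a locally correct rule has no freedom over this number.

For a regular rule, $H$ is continuously differentiable near $z=1$ in the closed disc, and we can say more.

**Lemma 3.** *Under any regular, locally correct rule, the rows and columns of $H(1)$ sum to zero in every network. If the rule is monotone, or if the agents reach consensus, the null space of $H(1)$ consists of the constant vectors.*

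## 4 Bayesian learning outcomes

### 4.1 Which networks permit Bayesian learning?

**Theorem 1.** *Fix a network with Euler characteristic $\chi$.*

1. *Under any locally correct rule, if agent $i$'s estimates converge, then $\sum_j m_{ij}\kappa_j=1$.*
2. *If $\chi\neq1$, no agent's learning outcomes are Bayesian under any locally correct rule. If $\chi=1$, every agent's learning outcomes are Bayesian under some monotone, locally correct rule.*
3. *Under any regular, locally correct rule, if the agents reach consensus, then $\chi\ne0$ and $m_{ij}=1/\chi$ for all $i$ and $j$.*

Intuitively, give each agent $j$ a flow of evidence $\kappa_j$. All estimates can then rise in step by one unit per period, and each agent sees just what she would see if her local network were the whole network. But the total evidence grows by $\chi$ per period, so the agents are right only if $\chi=1$.

Part 1 implies that in a simple circle no agent's estimates converge, under any locally correct rule. Part 3 reveals an error opposite to double counting. In the octahedron, any consensus under a regular, locally correct rule counts each signal one half of a time. The proof of Theorem 3 shows that such a consensus can be attained in every network with $\chi>0$.

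### 4.2 Bayesian learning in hole-free networks

The rule in part 2 of Theorem 1 may depend on the network. We now look for one rule that works in many networks.

Let $q_i$ be the number of cliques containing $i$. Let $\Delta\theta^i_t=\theta^i_t-\theta^i_{t-1}$, with all estimates equal to zero before period 0. Choose a nonincreasing sequence $\rho_1,\rho_2,\ldots\ge0$ with sum $\bar\rho\in(1,\infty)$. The associated *momentum rule* is
$$
(\kappa_i+q_i^2\bar\rho)\,\Delta\theta^i_t=x^i_t+\sum_{j\in N_i}(\theta^j_{t-1}-\theta^i_{t-1})+q_i^2\sum_{\tau\ge1}\rho_\tau\,\Delta\theta^i_{t-\tau}. \tag{3}
$$
An agent responds to her signal, moves toward her neighbors, and continues her own past revisions. She damps those revisions if her curvature is positive and amplifies them if it is negative. She needs to know only two statistics of her local network, $\kappa_i$ and $q_i$.

**Theorem 2.** *Let $0<\gamma<1$, $\lambda>4/\cos^2(\gamma\pi/2)$ and $\rho_\tau=\lambda\left|\binom{\gamma}{\tau}\right|$. Under rule (3), every agent's learning outcomes are Bayesian in every hole-free network. The rule is monotone and locally correct, and it has recall of every order $p\in[1,1+\gamma)$.*

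The danger in (3) is that a group with negative curvature amplifies its own revisions without limit. In a hole-free network, the cliques can be paired so that their signs cancel. Any group's negative curvature is then bounded by the cliques on its boundary, where outsiders restrain it.

### 4.3 When Bayesian learning is impossible

We next show that restraint by outsiders is also necessary. For a group $A\subseteq g$, let $\kappa(A)=\sum_{i\in A}\kappa_i$, and let $\partial A$ be the set of links leaving $A$.

**Definition 3.** A family of networks *has echo chambers* if there are $\varepsilon>0$ and nonempty groups $A_1,A_2,\dots$, each in some member of the family, such that
$$
|\partial A_k|/|A_k|\to0\qquad\text{and}\qquad\kappa(A_k)\le-\varepsilon|A_k|.
$$

**Theorem 3.** *Let $\mathcal F$ be a family of networks with uniformly bounded degrees. The following are equivalent.*

1. *Some monotone, locally correct rule makes every agent's learning outcomes Bayesian in every member of $\mathcal F$.*
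2. *Every member of $\mathcal F$ has $\chi=1$, and $\mathcal F$ has no echo chambers.*

**Example 2.** Attach a $k\times k$ square grid by one link to a chain of $(k-1)^2$ octahedra, with consecutive octahedra joined by single links. Every such network has $\chi=1$, so each admits a successful rule. As $k$ grows, however, the grids form echo chambers. No monotone, locally correct rule succeeds in all of these networks. ◇

Li and Tan (2016, Example 5) show that their procedure can defeat the law of large numbers in the cube. This failure extends far beyond their procedure and their network.

**Corollary 1.** *Suppose that $\chi<0$ and that the rule is monotone and locally correct. Let each agent draw a signal in every period from her own fixed, informative distribution, with finitely many values and finite log-likelihood ratios. Then, with positive probability, some agent favors the wrong state in infinitely many periods.*

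By contrast, agents who average the log odds in their local networks and add their own signals learn the truth in every network. They are not locally correct. For monotone rules, accuracy in small networks rules out reliable learning in networks with $\chi<0$.

### 4.4 How much must agents remember?

The weights in Theorem 2 decay like a power of the lag, and the constant $\lambda$ diverges as the order of recall approaches two. This reflects a limit on all regular rules.

**Theorem 4.** *No rule with recall of order two makes every agent's learning outcomes Bayesian in every hole-free network.*

Theorems 2 and 4 together show that two is the exact threshold. Theorem 4 does not assume monotonicity.

Intuitively, under a rule with short memory, slow swings of opinion travel along a line of agents like waves, with almost no loss. Swings are amplified where curvature is negative and absorbed where it is positive. A long triangulated tube has a resonant frequency at which its point of attachment stands still. At that frequency, the positive curvature at the attachment absorbs nothing, while negative curvature elsewhere continues to amplify.

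## 5 Extensions

The Euler characteristic also constrains rules that are not linear, stationary or anonymous. Let each agent use any deterministic procedure based on the date, her local network with its names, her own signals, and past reports in her local network.

Say that the procedures can *keep pace* if, for each agent and local network, some bounded sequence of her own signals makes her report $\theta^i_t=t$ in every period, as long as her neighbors have done the same. Say that an agent *tracks the evidence* if her estimate differs from the Bayesian log odds by $o(t)$ for all bounded signal sequences.

**Proposition 1.** *Suppose that the procedures can keep pace and that every hub tracks the evidence. Then every network has a bounded signal sequence under which all agents report $\theta^i_t=t$, while the Bayesian log odds are $\chi t+o(t)$.*

If $\chi<0$, the agents become unanimously certain of one state while the evidence becomes conclusive for the other. Locally correct momentum rules satisfy both hypotheses. Hence, by the proof of Theorem 1, $\chi=1$ is also the exact condition for tracking to be possible within this class of procedures. Keeping pace is a real restriction, and the results of Section 4 do not use it.

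## 6 Conclusion

For linear, stationary, anonymous and locally correct rules, the network decides whether Bayesian learning is possible. In a hole-free network, every long-run error can be removed by a better rule. When $\chi\ne1$, every such rule errs, so a remedy must change the links or go outside the class.

Our positive results show what is feasible and are not meant to describe behavior. The momentum rule reacts slowly, and we do not bound its convergence time. We also leave open whether Theorem 3 holds without monotonicity, and what replaces $\chi$ when agents can see farther than their immediate neighbors.

## A Appendix: Proofs

Throughout, $s=1-z$, $\mathbf 1$ is the vector of ones, and $J=\mathbf 1\mathbf 1^\top$. If agent $i$'s estimates converge, then $R_{ij}(z)$ is analytic in the open unit disc. By Abel's theorem, $sR_{ij}(z)\to m_{ij}$ as $z\uparrow1$.

### A.1 Main properties

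**Proof of Lemma 1.** Agent $i$ belongs to $g_S$ exactly when $S\subseteq g_i$. Her local network within $g_S$ is then induced on $g_S\cap g_i=g_{S\cup\{i\}}$. Pair each clique $S\subseteq N_i$ with $S\cup\{i\}$. The two cliques give the same value of $\varphi_i$ with opposite signs. The only unpaired clique in $g_i$ is $\{i\}$, which contributes the value of $\varphi_i$ in the original network. Sum over $i$. ∎

The same pairing shows that a network with a hub has $\chi=1$. Taking $\varphi_i$ to be row $i$ of $H$ gives
$$
H=\sum_S(-1)^{|S|-1}H^S, \tag{4}
$$
where $H^S$ is the matrix of the network $g_S$, padded with zeros.

**Proof of Lemma 2.** We use induction on $|g_i|$. Since $h_i$ depends only on $i$'s local network, we may take that to be the entire network. Let $U$ be its set of hubs. Exchanging two hubs is an automorphism, so all hubs have the same $h_i$ and the same $\kappa_i$. Every other agent has a smaller local network.

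By (2), $\sum_jR_{ij}h_j=1$. Therefore
$$
\frac{h_i}{s}=\frac{1-\sum_{j\notin U}(sR_{ij})(h_j/s)}{\sum_{j\in U}sR_{ij}} .
$$
By local correctness, each $sR_{ij}$ is analytic in the disc and tends to one as $z\uparrow1$. By the induction hypothesis, the right side is meromorphic and tends to $\big(1-\sum_{j\notin U}\kappa_j\big)/|U|$. This equals $\kappa_i$, because the curvatures sum to $\chi=1$. When $U=g$, which includes the base case, no induction hypothesis is needed. ∎

**Proof of Lemma 3.** The rows of $H(1)$ sum to zero by Lemma 2. In a network with a hub $i$, let $z\uparrow1$ in row $i$ of $(sR)H=sI$. This gives $\mathbf 1^\top H(1)=0$. By (4), the same holds in every network.

Now let $H(1)f=0$. If the rule is monotone, each $f_i$ is a weighted average of the neighboring values, with positive weights. Since the network is connected, $f$ is constant. If instead the agents reach consensus, then $sR\to\mathbf 1m^\top$ for some vector $m$. Hence
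$$
f=(sR)(Hf/s)\to-\mathbf 1m^\top H'(1)f,
$$
so $f$ is again constant. ∎

**Proof of Theorem 1.** For part 1, let $z\uparrow1$ in $\sum_j(sR_{ij})(h_j/s)=1$ and use Lemma 2. Setting $m_{ij}=1$ gives $\chi=1$, which proves the first claim of part 2.

For the second claim, a family consisting of one network with $\chi=1$ has no echo chambers. Indeed, the only nonempty group with no boundary is $g$, and $\kappa(g)>0$. The claim follows from the implication (2)⇒(1) of Theorem 3, whose proof does not use Theorem 1.

For part 3, write $sR\to\mathbf 1m^\top$. Letting $z\uparrow 1$ in $(sR)H=sI$ gives $m^\top H(1)=0$. By Lemma 3, $H(1)$ has rank $n-1$ and $\mathbf 1^\top H(1)=0$. So $m=c\mathbf 1$ for some $c$, and part 1 gives $c\chi=1$. ∎

We record a calculation that is used twice below. Let $\Pi=J/n$, $D(z)=s(I-\Pi)+\Pi$ and $\widetilde H=HD/s$.

**Lemma 4.** *Suppose that $H(z)\to H(1)$ and $H(z)\mathbf 1/s\to\kappa$ as $z\uparrow1$. Suppose also that $\mathbf 1^\top H(1)=0$, that the null space of $H(1)$ consists of the constants, and that $\chi\neq0$. Then $\widetilde H(z)$ tends to an invertible matrix $\widetilde H(1)$, and $sR=D\widetilde H^{-1}\to J/\chi$.*

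**Proof.** The limit is $\widetilde H(1)=H(1)+\kappa\mathbf 1^\top/n$, so $\mathbf 1^\top\widetilde H(1)=(\chi/n)\mathbf 1^\top$. If $\widetilde H(1)f=0$, then $\mathbf 1^\top f=0$. It follows that $H(1)f=0$, and so $f=0$. Finally, $D(1)\widetilde H(1)^{-1}=\Pi\widetilde H(1)^{-1}=J/\chi$. ∎

### A.2 Momentum rules

Since $|\kappa_i|\le q_i$ and $\bar\rho>1$, the coefficient on the left of (3) is positive. Its reciprocal is the weight $a^i_0$, and also the weight on each neighbor's last report. For $\tau\ge2$, $w^{ii}_\tau$ is proportional to $\rho_\tau-\rho_{\tau-1}$. Since $\rho$ is nonincreasing and summable, $\sum_{\tau\ge2}\tau(\rho_{\tau-1}-\rho_\tau)<\infty$. Thus every momentum rule is monotone.

Let $L$ be the Laplacian of the network, $K=\operatorname{diag}(\kappa_i)$ and $Q=\operatorname{diag}(q_i^2)$. Then
$$
H(z)=zL+s\,(K+\psi(z)Q),\qquad \psi(z)=\sum_{\tau\ge1}\rho_\tau(1-z^\tau).
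$$

Call $f\in\mathbb C^g$ *normalized* if $\sum_iq_i^2|f_i|^2=1$. For such an $f$, write
$$
F_i=|f_i|^2,\qquad E=\sum_{ij\in G}|f_i-f_j|^2,\qquad V=\sum_i\kappa_iF_i,
$$
where each link is counted once. Since $q_i^2\ge(|N_i|+1)^2\ge4|N_i|$, we have
$$
E\le\sum_{ij\in G}(|f_i|+|f_j|)^2\le2\sum_i|N_i|F_i\le\tfrac12,\qquad |V|\le1. \tag{5}
$$

**Lemma 5.** *Suppose that $\chi\neq0$ and that the equation*
$$
E/s+\psi(z)=E-V \tag{6}
$$
*has no solution with $f$ normalized, $|z|\le1$ and $z\ne1$. Then $R_t\to J/\chi$.*

**Proof.** We have $f^*H(z)f=s\,[E/s+\psi(z)-(E-V)]$. So $H(z)$ is invertible on the closed disc, except at $z=1$. Together with Lemma 4, this shows that
$$
\widetilde H=zL+(K+\psi Q)D
$$
is invertible on the entire closed disc. Its entries have absolutely summable coefficients.

By Wiener's lemma, a power series with absolutely summable coefficients and no zero in the closed disc has a reciprocal with absolutely summable coefficients. Apply this to $\det\widetilde H$. It follows that $sR=D\widetilde H^{-1}$ has absolutely summable coefficients. Their sum is $J/\chi$ by Lemma 4, and $R_t$ is their $t$-th partial sum. ∎

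**Lemma 6.** *In a hole-free network, $E-V\le\sqrt{2E}$ for every normalized $f$.*

**Proof.** For this proof, count the empty set as a clique. Let $\partial$ be the boundary operator of the augmented real chain complex. If $(\partial+\partial^\top)c=0$, then $\partial c=\partial^\top c=0$, since the two operators have orthogonal images. The network is hole-free, so $c=\partial b$ for some $b$. Then $\|c\|^2=b^\top\partial^\top c=0$.

Thus $\partial+\partial^\top$ is invertible. It exchanges the spans of the even and the odd cliques, so the block between them is square and has a nonzero determinant. A nonzero term of that determinant partitions all cliques into pairs of the form $(T\setminus\{h\},T)$.

Let $\bar F_S$ be the mean of $F$ on $S$. Then $V=\sum_{S\ne\emptyset}(-1)^{|S|-1}\bar F_S$. The singleton paired with the empty set contributes a nonnegative term. Every other pair contributes
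$$
\pm(\bar F_T-\bar F_{T\setminus\{h\}})=\pm\frac1{|T|(|T|-1)}\sum_{j\in T\setminus\{h\}}(F_h-F_j).
$$
Consequently,
$$
-V\le\sum_{ij\in G}b_{ij}|F_i-F_j|,\qquad\text{where}\quad b_{ij}=\sum_{T\supseteq\{i,j\}}\frac1{|T|(|T|-1)} .
$$
For each $i$,
$$
\sum_{j\in N_i}b_{ij}=\sum_{T\ni i,\ |T|\ge2}\frac1{|T|}\le \frac{q_i}2 .
$$
Using $|F_i-F_j|\le|f_i-f_j|(|f_i|+|f_j|)$ and the Cauchy–Schwarz inequality, we obtain
$$
-V\le\sqrt E\,\Big(2\sum_iF_i\sum_{j\in N_i}b_{ij}^2\Big)^{1/2}\le\sqrt{E/2}.
$$
By (5), $E\le\sqrt{E/2}$ as well. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 2.** The sequence $\rho_\tau$ is decreasing, with $\bar\rho=\lambda$ and $\psi(z)=\lambda s^\gamma$. The weights $w^{ii}_\tau$ are $O(\tau^{-2-\gamma})$, which gives the stated orders of recall.

Suppose that (6) has a solution in a hole-free network. Write $s=|s|e^{\mathrm i\phi}$, where $0<|s|\le2$ and $|\phi|<\pi/2$.

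If $\phi=0$, the left side of (6) is positive and is at least $2\sqrt{\lambda Es^{\gamma-1}}\ge\sqrt{2\lambda E}$. Since $\lambda>1$, this contradicts Lemma 6.

If $\phi\ne0$, the imaginary part of (6) gives
$$
E=\lambda|s|^{1+\gamma}\,\frac{\sin\gamma\phi}{\sin\phi}\le2\lambda|s|^{2\gamma}.
$$
The real part and Lemma 6 then give
$$
\lambda|s|^\gamma\cos(\gamma\pi/2)\le\sqrt{2E}\le2\sqrt\lambda\,|s|^\gamma .
$$
This contradicts the choice of $\lambda$.

By Lemma 5, $R_t\to J$. Networks with a hub are hole-free, so the rule is locally correct. ∎

### A.3 Echo chambers

**Proof of Theorem 3.** Curvatures are bounded on $\mathcal F$. So $\mathcal F$ has no echo chambers if and only if, for every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that
$$
\kappa(A)\ge-\varepsilon|A|-C_\varepsilon|\partial A| \tag{7}
$$
for all groups in all members of $\mathcal F$.

*(2)⇒(1).* Let $f$ be normalized. Apply (7) to $A=\{i:F_i>u\}$ and integrate over $u>0$. By (5) and the Cauchy–Schwarz inequality,
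$$
-V\le\varepsilon\sum_iF_i+C_\varepsilon\sum_{ij\in G}|F_i-F_j|\le\varepsilon+C_\varepsilon\sqrt E .
$$
Using this bound and Lemma 6, choose $1\ge\delta_1>\delta_2>\cdots\to0$ such that
$$
E\le10\delta_r\quad\Longrightarrow\quad E-V\le2^{-r}
$$
in all members of $\mathcal F$ and in all hole-free networks. Define
$$
\psi(z)=\sum_{r\ge1}2^{3-r}\frac{s}{s+\delta_r},\qquad\text{that is,}\qquad \rho_\tau=\sum_{r\ge1}\frac{2^{3-r}\delta_r}{(1+\delta_r)^{\tau+1}} .
$$
This is a momentum rule, with $4\le\bar\rho\le8$.

When $\operatorname{Re}s\ge0$, the fraction $s/(s+\delta)$ has modulus at most one and nonnegative real part. Its real part is at least $1/2$ if $|s|\ge\delta$.

Suppose that (6) has a solution. Since $|\psi|\le8$ and $|E-V|\le3/2$, we have $E\le10|s|$. Let $r$ be the first index with $\delta_r\le|s|$. The real part of the left side of (6) is at least $2^{3-r}$. The right side is at most $3/2$ if $r=1$, and at most $2^{1-r}$ if $r>1$. This is a contradiction.

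By Lemma 5, $R_t\to J/\chi$ in every member of $\mathcal F$ and in every hole-free network. In particular, the rule is locally correct. The argument has used only (7) and $\chi\neq0$.

*(1)⇒(2).* Theorem 1 gives $\chi=1$, so it remains to prove (7). Only finitely many local networks occur in members of $\mathcal F$ and their induced subnetworks. Write $c_{ij}=-H_{ij}$ for neighbors $i$ and $j$. By monotonicity, there is a constant $C>1$ such that, uniformly over $\mathcal F$ and over real $z$ in some interval ending at 1,
$$
|H_{ij}(z)|\le C,\qquad c_{ij}(z)\ge1/C,\qquad |c_{ij}(z)-c_{ij}(1)|\le Cs .
$$

Fix a member of $\mathcal F$. On this interval, the Perron–Frobenius theorem gives $H(z)$ a real eigenvalue that is continuous in $z$ and has a positive eigenvector. The eigenvalue is nonzero for $z<1$, because $R$ is analytic in the disc. It is positive for $z$ near 1, because $R(z)$ then has positive entries. It is therefore positive at every $z<1$ in the interval.

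Fix such a $z$, and let $f>0$ satisfy $H(z)f>0$. For neighbors, set $y_{ij}=\log(f_j/f_i)$. The inequality $(Hf)_i>0$ gives $f_j/f_i\le C^2$. Reversing the roles of $i$ and $j$ shows that $|y_{ij}|\le2\log C$. On this range, $e^y-1\ge y+c_0y^2$ for some $c_0>0$. Hence
$$
h_i(z)>\sum_{j\in N_i}c_{ij}(z)(e^{y_{ij}}-1)\ge\sum_{j\in N_i}c_{ij}(1)\,y_{ij}-C's^2=-\big(H(1)\log f\big)_i-C's^2. \tag{8}
$$
The second inequality follows by completing the square in each $y_{ij}$. The constant $C'$ depends on neither $z$ nor the network.

Now expand $\mathbf 1_A^\top H(1)\log f$ using (4). Each $H^S(1)$ has zero row and column sums. The zero column sums make its term vanish unless $g_S$ meets both $A$ and its complement. In that case $g_S$ contains a link of $\partial A$, so there are $O(|\partial A|)$ such cliques. The zero row sums make each remaining term bounded, since $\log f$ varies by at most $4\log C$ on $g_S$. Thus
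$$
|\mathbf 1_A^\top H(1)\log f|\le C''|\partial A|,
$$
with $C''$ independent of $z$ and of the network.

Given $\varepsilon$, use Lemma 2 to choose $s$ so small that $C's\le\varepsilon/2$ and $h_i(z)\le s(\kappa_i+\varepsilon/2)$ for all the local networks that occur. Summing (8) over $A$ gives (7) with $C_\varepsilon=C''/s$. ∎

**Proof of Corollary 1.** Let positive log odds favor the true state. Each $x^j_t$ is bounded, takes both signs with positive probability, and has mean $\bar x_j>0$. Put $X_j(z)=\sum_tx^j_tz^t$ and
$$
\Theta_i(z)=\sum_t\theta^i_tz^t=\sum_jR_{ij}(z)X_j(z).
$$
Since the rule is regular, $R$ is meromorphic in the disc.

Suppose first that $R$ has no pole in the disc. By the strong law of large numbers, $sX_j(z)\to\bar x_j$ almost surely as $z\uparrow1$. Lemmas 2–4 give $s^2\Theta_i(z)\to\sum_j\bar x_j/\chi<0$. So $\theta^i_t<0$ infinitely often.

Suppose next that row $i$ of $R$ has a pole. Let $r\in(0,1)$ be the least modulus of its poles. There are two cases.

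If $r$ is itself a pole, then $(r-z)^kR_{i\cdot}(z)\to v$ as $z\uparrow r$, for some $k\ge1$ and some real vector $v\neq0$. With positive probability, every $x^j_t$ with $v_j\ne0$ and $t\le T$ has the sign opposite to $v_j$. For large $T$, this forces $v\cdot X(r)<0$. Then $\Theta_i(z)\to-\infty$ as $z\uparrow r$, so $\theta^i_t<0$ infinitely often.

If $r$ is not a pole, take a pole $z_0$ of modulus $r$, with leading Laurent coefficient $v\ne0$. The initial signals are nondegenerate and independent of the others, so $v\cdot X(z_0)\ne0$ with positive probability. Then $\Theta_i$ has radius of convergence $r$ but is analytic at $r$. By Pringsheim's theorem, a power series with eventually nonnegative coefficients is singular at its radius of convergence. So again $\theta^i_t<0$ infinitely often. ∎

### A.4 Memory

**Proof of Theorem 4.** Suppose that such a rule exists. It is locally correct, since networks with a hub are hole-free. In every hole-free network, $R$ is analytic in the disc and the conclusions of Lemma 3 hold. The entries of $H$ have second-order Taylor expansions at $z=1$, valid within the closed disc.

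A *tube* of circumference $k\ge4$ has agents $(r,j)$, with ring index $0\le r\le N+1$ and position $j\in\mathbb Z_k$. Agent $(r,j)$ is linked to $(r,j+1)$ and, when $r\le N$, to $(r+1,j)$ and $(r+1,j-1)$. To *cap* an end ring is to add an agent linked to all its members. A tube with one cap is a triangulated disc, and it is hole-free.

The neighbors of an interior agent form a six-agent circle, so her curvature is zero. By anonymity and Lemma 2, her row of $H$ has the form
$$
(Hf)_i=h(z)f_i+b(z)\sum_{j\in N_i}(f_i-f_j),\qquad h(z)=\mu s^2+o(s^2).
$$
Let $\beta=b(1)$. If $\beta=0$, a capped tube would have several zero rows in $H(1)$, contrary to Lemma 3. So $\beta\ne0$.

**Step 1: $\mu/\beta>0$.** Take a tube of circumference $2k$, where $k\ge4$. In each of its two end rings, identify positions $j$ and $j+k$. Then cap ring 0. The interior agents keep their local networks. Contracting the cap to a point turns the clique complex into a projective plane. The projective plane has trivial reduced real homology, so this network is hole-free.

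For $\phi=\pi/k$ and $1\le l\le N$, define
$$
f(r,j)=e^{\mathrm i\phi(j+r/2)}\sin\frac{\pi lr}{N+1},
$$
and set $f=0$ at the cap. The half-turn $j\mapsto j+k$ is an automorphism that changes the sign of $f$, and hence of $Hf$. It fixes the cap and the end rings, so $Hf$ vanishes there. Direct substitution at the interior agents gives
$$
Hf=(h+\Lambda b)f,\qquad \Lambda=6-2\cos\phi-4\cos\frac\phi2\,\cos\frac{\pi l}{N+1}.
$$
Thus $f=(h+\Lambda b)Rf$. Since $R$ is analytic, $h+\Lambda b$ has no zero in the disc. As $k$, $N$ and $l$ vary, the values of $\Lambda$ come arbitrarily close to every point of $[0,8]$.

Let $U$ be the part of the open unit disc within a small distance of 1. On $U$, the function $\eta=h/b$ is analytic, has modulus below 8, and tends to zero at 1. It is not identically zero, because $h=(1-\sum_jW_{ij})/a^i$ and $W(0)=0$. So $\eta$ is nonconstant, and $\eta(U)$ is open. Since $\eta(U)$ omits every value $-\Lambda$, it omits all of $(-\infty,0]$.

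Therefore $\operatorname{Re}\sqrt\eta$ is a positive harmonic function on $U$. Apply Harnack's inequality in a disc contained in $U$ and tangent to the unit circle at 1. It gives $\sqrt{\eta(1-s)}\ge cs$ for some $c>0$ and all small real $s>0$. Hence $\mu/\beta=\lim\eta/s^2>0$.

**Step 2: a limiting characteristic function.** Consider a central agent with $d$ identical legs. Each leg is a line of $N_1\ge1$ agents, followed by the cap of a tube of circumference four with $N_2\ge1$ interior rings. The far end of the tube is open. This network is hole-free.

Divide the agents into layers by their distance from the center. The curvature of each layer, per leg, is as follows.

| Layer | Curvature per leg |
|---|---|
| Center | $\alpha_d=1/d-1/2$ |
| Line agent | $0$ |
| Cap | $-1/6$ |
| First ring | $2/3$ |
| Every later ring | $0$ |

Automorphisms act transitively on each layer. So if $f$ is constant on layers, then so is $Hf$. Sum the equations $Hf=0$ over layer $r$ and divide by $d$. This gives
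$$
e_rf_r+b_r^-(f_r-f_{r-1})-b_r^+(f_{r+1}-f_r)=0, \tag{9}
$$
where the term referring to a missing layer is omitted at each end. For fixed $d$, the coefficients come from a finite list of functions of $z$. By Lemma 2, $e_r/s$ tends to the curvature shown in the table.

At $z=1$, the system (9) is tridiagonal with zero row and column sums. It is therefore symmetric, and we write $c_r=b_r^+(1)=b_{r+1}^-(1)$. Moreover, $c_r\ne0$. Otherwise the indicator of the layers up to $r$ would be a nonconstant null vector of $H(1)$.

Set $y_0=0$ and $y_{r+1}=c_r(f_{r+1}-f_r)/s$. Then (9) becomes
$$
y_{r+1}=\frac{c_r}{b_r^+}\Big(\frac{b_r^-}{c_{r-1}}y_r+\frac{e_r}{s}f_r\Big),\qquad f_{r+1}=f_r+\frac{s}{c_r}y_{r+1},
$$
with the term in $y_r$ omitted for $r=0$. Start from $f_0=1$, and call the expression in parentheses at the last layer the *residual*. The residual is nonzero for every $z$ near 1 in the open disc. If it were zero, $H(z)$ would have a null vector, contradicting $RH=I$.

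As $s\to0$, the map $(f_r,y_r)\mapsto(f_{r+1},y_{r+1})$ tends to the shear that adds the layer's curvature times $f_r$ to $y_r$. For line agents and interior rings we need one more order. There $b_r^+=b_r^-$ by anonymity, and $e_r=O(s^2)$. The map is $I+sB_1+o(s)$ for line agents and $I+sB_2+o(s)$ for interior rings, where
$$
B_u=\begin{pmatrix}0&1/\beta_u\\ \mu_u&0\end{pmatrix},\qquad u=1,2.
$$
Here $\beta_u\ne0$ is the common value of $c_r$ on those layers, and $\mu_u=\lim e_r/s^2$. These real constants do not depend on $d$. Since $\beta_2=8\beta$ and $\mu_2=4\mu$, Step 1 gives $\mu_2/\beta_2>0$.

Fix $\ell_1,\ell_2\ge0$. Put $N_u=\lfloor\ell_uM\rfloor+1$ and $s=\sigma/M$, and let $M\to\infty$. The residual converges, locally uniformly in $\operatorname{Re}\sigma>0$, to
$$
P(\sigma)=\begin{pmatrix}0&1\end{pmatrix}e^{\sigma\ell_2B_2}\begin{pmatrix}1&0\\ \tfrac12&1\end{pmatrix}e^{\sigma\ell_1B_1}\begin{pmatrix}1\\ \alpha_d\end{pmatrix}.
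$$
This function is entire, and $P(0)=1/d\neq0$. By Hurwitz's theorem,
$$
P\text{ has no zero with }\operatorname{Re}\sigma>0,\text{ for any }d\ge1\text{ and }\ell_1,\ell_2\ge0. \tag{10}
$$

**Step 3: a contradiction.** Write $\nu_u^2=\mu_u/\beta_u$. First take $\ell_1=1$ and $\ell_2=0$, so that
$$
P(\sigma)=\frac{\cosh\nu_1\sigma}{d}+\Big(\mu_1+\frac{\alpha_d}{2\beta_1}\Big)\frac{\sinh\nu_1\sigma}{\nu_1}.
$$
If $\nu_1^2<0$, then $P(\pi/|\nu_1|)=-1/d$, so $P$ has a positive zero. If $\nu_1=0$, then $P(\sigma)=1/d+\alpha_d\sigma/(2\beta_1)$. This has a positive zero for either $d=1$ or $d=3$, because $\alpha_1>0>\alpha_3$. Both cases violate (10). We may therefore take $\nu_1,\nu_2>0$.

Set $Z_u=\beta_u\nu_u$, which is real and nonzero. Take $\ell_2=1/\nu_2$ and $\ell_1=T/\nu_1$ for some $T>0$, and let $Y(\sigma)=\frac12+Z_2\tanh\sigma$. Multiplying out the matrices gives
$$
P(\sigma)=\frac{\cosh\sigma}{2Z_1}\Big[(Z_1+\alpha_d)(Z_1+Y)e^{T\sigma}-(Z_1-\alpha_d)(Z_1-Y)e^{-T\sigma}\Big].
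$$
Thus $P$ vanishes wherever
$$
e^{2T\sigma}=\Gamma(\sigma):=\frac{Z_1-\alpha_d}{Z_1+\alpha_d}\cdot\frac{Z_1-Y(\sigma)}{Z_1+Y(\sigma)} .
$$

We claim that there are $d$ and $\omega\in(0,\pi/2)$ such that $\Gamma$ is analytic at $\mathrm i\omega$ and $|\Gamma(\mathrm i\omega)|>1$. Note that $Y(\mathrm i\omega)=\frac12+\mathrm iZ_2\tan\omega$ is not real, so $Z_1+Y(\mathrm i\omega)\ne0$.

- If $Z_1>0$, choose $d\in\{3,4\}$ with $Z_1+\alpha_d\ne0$. The first factor of $\Gamma$ has modulus greater than one, because $\alpha_d<0$. The modulus of the second factor tends to one as $\omega\uparrow\pi/2$.
- If $Z_1<0$, choose $d=2$. The first factor equals one. The second has modulus greater than one, because $\operatorname{Re}Y(\mathrm i\omega)>0$.

Finally, let $T$ run through the positive integer multiples of $\pi/\omega$, and substitute $\sigma=\mathrm i\omega+\xi/(2T)$. The equation becomes
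$$
e^\xi-\Gamma\big(\mathrm i\omega+\xi/(2T)\big)=0.
$$
As $T\to\infty$, the left side converges locally uniformly to $e^\xi-\Gamma(\mathrm i\omega)$. This limit has a zero with real part $\log|\Gamma(\mathrm i\omega)|>0$. By Hurwitz's theorem, for large $T$ the function $P$ has a zero with $\operatorname{Re}\sigma>0$. This contradicts (10). ∎

### A.5 General procedures

**Proof of Proposition 1.** For each agent and each local network, fix a bounded signal sequence that keeps pace. Let $\varphi_i(t)$ be its sum through period $t$. In any network, give each agent the sequence for her local network. By induction on $t$, everyone reports $\theta^i_t=t$.

The Bayesian log odds are $\sum_i\varphi_i(t)$. In a network with a hub, this sum is $t+o(t)$, because the hub tracks the evidence. By Lemma 1, in an arbitrary network it equals
$$
\sum_S(-1)^{|S|-1}\big(t+o(t)\big)=\chi t+o(t). \qquad ∎
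$$

A momentum rule keeps pace with the bounded signals $x^i_0=0$ and $x^i_t=\kappa_i+q_i^2\sum_{\tau\ge t}\rho_\tau$ for $t\ge1$. An agent whose learning outcomes are Bayesian tracks the evidence, because her error is $\sum_j\sum_{\tau\le t}\big(R_\tau(i,j)-1\big)x^j_{t-\tau}=o(t)$. This verifies the claims made after Proposition 1.
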